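\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Score-driven filtering with general linear dynamics:\\ Exact error bounds and optimality of implicit updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent How accurately can a misspecified filter follow a moving state, and is there a better update than a gradient step? Donker van Heel, Lange, van Os and van Dijk bounded the mean squared error of score-driven filters under a sufficient contraction condition. We determine the exact dimension-free worst case of the long-run average error, for explicit and implicit filters with arbitrary linear dynamics and partially observed states. It is the value of a semidefinite program. We then prove that implicit score-driven filters with constant gains are minimax among all stable recursive filters, whatever their updating rule. For densities that are strongly log-concave in the observed signal, stable implicit filters exist exactly when the state is detectable. If, moreover, the signal is scalar, the state innovations are martingale differences and all roots lie on the unit circle, a Kalman-tuned implicit filter estimates the signal within a factor of two of the minimax error over all estimators.
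\end{abstract}

\noindent\textbf{Keywords:} Detectability; Implicit gradient method; Minimax filtering; Misspecification; Score-driven model; Semidefinite programming.

\section{Introduction}

Many time series are described in terms of latent levels, slopes and seasonal effects. Score-driven filters (Creal et al., 2013; Harvey, 2013) estimate such states by moving a prediction along the gradient of a postulated log density. The explicit (ESD) version computes that gradient before the move. The implicit (ISD) version of Lange et al.\ (2025) computes it after the move.

Donker van Heel, Lange, van Os and van Dijk (2025), henceforth DLOD, analyze both versions under misspecification. Their Theorem 1 gives exponential stability when a norm of the transition matrix, multiplied by an expansion factor for the update, is below one. Under the same hypothesis, their Theorem 2 bounds the mean squared error (MSE) relative to the pseudo-true state. This leaves three gaps. The hypothesis excludes every model that has both a unit root and a state direction absent from the density, such as a trend with an unobserved slope. The bound is shown to be tight only in a scalar Gaussian model. Outside that model, it is not known whether another updating rule has a better guarantee.

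Our first result (Theorem~\ref{t1}) replaces the hypothesis by a weaker one, which is also necessary when the transition and gain matrices have full rank. Under strong concavity in the signal, an ISD filter can meet it for every detectable system.

Our second result (Theorem~\ref{t2}) gives the exact worst-case long-run MSE of every filter meeting this condition, together with finite-sample bounds. Even when the whole state is observed, the improvement over the best-tuned DLOD bound can be arbitrarily large.

Our third and main result (Theorem~\ref{t3}) is that no stable recursive filter has a better guarantee than the ISD filters. Competitors may use any time-varying nonlinear function of the current observation. Nearly optimal gains come from a convex program followed by an eigenvalue problem. Gaussian models cannot establish this result, since they can underestimate the minimax error by an unbounded factor.

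Exactness refers to the time-averaged MSE and to guarantees that, like those of DLOD, hold for any number of series sharing the same dynamics. For a single series with a scalar signal and roots on the unit circle, Theorem~\ref{t4} gives optimality within a factor of two, against arbitrary estimators.

Section~\ref{s2} defines the filters. Sections~\ref{s3} and~\ref{s4} treat stability and accuracy, Section~\ref{s5} gives two examples, and Section~\ref{s6} concludes. Proofs are in the appendices.

\subsection{Contribution relative to existing work}

First, we build on the theory of misspecified gradient filters. DLOD is the closest work. Cutler et al.\ (2023) bound the tracking error of stochastic gradient methods for smooth, strongly convex objectives. Livieri and Palmari (2026) find exact moment thresholds for scalar explicit scale filters. These papers do not determine worst-case errors for general multivariate dynamics.

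Second, we use tools from robust control. Analyzing gradient methods through quadratic constraints follows Lessard et al.\ (2016), and our stability condition is a form of the circle criterion. Michalowsky et al.\ (2019) and Van Scoy and Lessard (2021) obtain semidefinite upper bounds on noise sensitivity for static objectives. Casti and Zampieri (2024) design trackers for quadratic objectives with a state-space model for the minimizer. Van Scoy and Bianchin (2026) synthesize linear first-order methods for time-varying objectives. The robustness of Kalman gains to nonlinearities goes back to Safonov and Athans (1978), and Bako et al.\ (2024) prove noise-free convergence of proximal observers. Theorem~\ref{t1} and the upper bound in Theorem~\ref{t2} adapt these techniques. To our knowledge, the matching lower bounds and the optimality of implicit updates are new.

Third, our lower bounds borrow three devices. Realizing Gram matrices by convex interpolation comes from performance estimation (Taylor et al., 2017). Maxima of nearly orthogonal linear functions are classical hard instances (Nemirovski and Yudin, 1983). Our entropy estimate is a standard direct-sum argument (Bar-Yossef et al., 2004). The conclusion has a static, linear precursor in the optimality of regularization proved by Melkman and Micchelli (1979).

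\section{Implicit and explicit score-driven filters}\label{s2}

\subsection{Problem setting}

The state is a matrix $\theta\in\R^{k\times m}$, whose $m$ columns represent series with common dynamics. The postulated log density $\ell(y\mid u)$ depends on the state through the signal $u=Z\theta$, where $Z\in\R^{r\times k}$ has rank $r$. It may couple the columns arbitrarily. We write $\ip uv=\tr(u^\top v)$, $\|u\|^2=\ip uu$ and $\|u\|_W^2=\ip u{Wu}$ for symmetric $W$. The Gram matrix of the rows of $u$ is $[u]=uu^\top$. Norms of coefficient matrices are operator norms, and $\varrho$ is the spectral radius.

DLOD take $Z=I$ and $m=1$. When $Z=I$, stacking the columns turns any $m$ into an instance of their model, and their constants do not depend on $m$.

\subsection{Filtering algorithm}

After a translation we may omit the intercept. Given a deterministic initial value, a transition matrix $\Phi\in\R^{k\times k}$ and a gain $K\in\R^{k\times r}$, the filters are
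\begin{align*}
\text{prediction:}\quad&\theta_{t|t-1}=\Phi\theta_{t-1|t-1},\\
\text{ISD update:}\quad&\theta_{t|t}=\theta_{t|t-1}+K\nabla\ell(y_t\mid Z\theta_{t|t}),\\
\text{ESD update:}\quad&\theta_{t|t}=\theta_{t|t-1}+K\nabla\ell(y_t\mid Z\theta_{t|t-1}).
\end{align*}
A learning-rate matrix $H$ corresponds to $K=HZ^\top$. We do not require $H$ to be symmetric or positive definite. With $D=ZK$ for ISD and $D=0$ for ESD, both updates read
\begin{equation}\label{upd}
\theta_{t|t}=\theta_{t|t-1}+Kg_t,\qquad g_t=\nabla\ell(y_t\mid Z\theta_{t|t-1}+Dg_t).
\end{equation}

\section{Stability of score-driven filters}\label{s3}

\begin{definition}[Exponential stability; DLOD]
A filter is exponentially stable if there are $V\succ0$ and $\tau<1$ such that any two paths fed with the same data satisfy $\|\theta_{t|t}-\tilde\theta_{t|t}\|_V^2\le\tau^t\|\theta_{0|0}-\tilde\theta_{0|0}\|_V^2$ for all $t$.
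\end{definition}

\begin{assumption}[Curvature]\label{a1}
The log density is measurable in $y$ and twice differentiable in $u$, with $\alpha I\preceq-\nabla^2\ell\preceq\beta I$. Here $-\infty<\alpha<\beta\le\infty$ and $\beta>0$.
\end{assumption}

Constant curvature is covered by enlarging $\beta$. Put $\gamma=1/(\beta-\alpha)$, with $\gamma=0$ if $\beta=\infty$, and
\[
\varphi(a,b)=\ip{b-\alpha a}{a}-\gamma\|b-\alpha a\|^2 .
\]
Assumption~\ref{a1} implies the standard inequality
\begin{equation}\label{sector}
\varphi\big(u-u',\ \nabla\ell(y\mid u')-\nabla\ell(y\mid u)\big)\ge0 .
\end{equation}
Our stability condition is that there exist $V,W\succ0$ with
\begin{equation}\tag{S}\label{S}
\Phi^\top W\Phi\prec V,\qquad \|x+Kg\|_V^2<\|x\|_W^2\ \text{ if }\ \varphi(Zx+Dg,-g)\ge0,
\end{equation}
for all nonzero $(x,g)\in\R^k\times\R^r$. By the S-lemma, this can be checked through linear matrix inequalities. Recall that $(\Phi,Z)$ is \emph{detectable} if $Z$ annihilates no eigenvector of $\Phi$ whose eigenvalue has modulus at least one.

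\begin{theorem}[Stability]\label{t1}
\leavevmode
\begin{enumerate}
\item[a.] Under \eqref{S}, the update has a unique solution and the filter is exponentially stable, with the same $V$ and $\tau$ for all $m$ and all densities satisfying Assumption~\ref{a1}. The converse holds if $\Phi$ is invertible and $K$ has rank $r$.
\item[b.] For each filter type, the hypotheses of Theorem 1 of DLOD imply \eqref{S}.
\item[c.] Some ISD filter satisfies \eqref{S} if and only if
\begin{equation}\label{det}
\varrho(\Phi)<1,\qquad\text{or}\qquad\alpha>0\text{ and }(\Phi,Z)\text{ is detectable}.
\end{equation}
In that case one can take $K=HZ^\top$ with $H\succ0$.
\end{enumerate}
\end{theorem}

When $r<k$, the Hessian with respect to the full state is singular, so the DLOD condition forces $\varrho(\Phi)<1$. Part (c) admits trends of any order, seasonal unit roots and explosive roots, even when $\beta=\infty$.

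\section{Exact MSE bounds for score-driven filters}\label{s4}

\begin{assumption}[Moment conditions]\label{a2}
The target satisfies $\theta^\star_t=\Phi\theta^\star_{t-1}+d_t+\xi_t$ and $\E\|\theta^\star_0\|^2<\infty$. There is a filtration $(\mathcal G_t)$ for which $y_t$, $\theta^\star_t$ and $d_{t+1}$ are $\mathcal G_t$-measurable, and:
\begin{enumerate}
\item[a.] $\E\|d_t\|^2\le\delta^2$, $\E(\xi_t\mid\mathcal G_{t-1})=0$ and $\E(\xi_t\xi_t^\top)\preceq Q$;
\item[b.] $s_t=\nabla\ell(y_t\mid Z\theta^\star_t)$ satisfies $\E(s_t\mid\mathcal G_{t-1},\theta^\star_t)=0$ and $\E\|s_t\|^2\le\sigma^2$.
\end{enumerate}
\end{assumption}

The law of the data is otherwise arbitrary. Part (b) is the first-order condition of a pseudo-true signal, and it characterizes that signal when $\alpha>0$. Theorem 2 of DLOD is the case $Q=0$: its proof uses their drift constants only through $\delta=\|I-\Phi\|s_\omega+q$. Their Proposition 1 has $\delta=0$.

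Write $\MSE^V_t=\E\|\theta_{t|t}-\theta^\star_t\|_V^2$. For a loss matrix $L\succeq0$, the \emph{risk} of a filter is
\[
\mathcal R=\sup\ \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\MSE^L_t,
\]
where the supremum is over all $m$ and all models satisfying Assumptions~\ref{a1}--\ref{a2}. We call the problem \emph{nondegenerate} if $\sigma>0$ and $Z\Phi^j(Q+\delta^2I)\ne0$ for some $j\ge0$. The latter says that some disturbance reaches the signal.

A \emph{certificate} consists of symmetric matrices $V,W$, a matrix $C\in\R^{k\times r}$ and numbers $\kappa,\lambda,\mu\ge0$ such that, for all vectors $x,s,g,e,d$,
\begin{align}
\|x+Kg\|_V^2+\lambda\varphi(Zx+Dg,s-g)&\le\|x\|_W^2+2\ip x{Cs}+\kappa\|s\|^2,\label{U}\\
\|\Phi e-d\|_W^2+\|e\|_L^2&\le\|e\|_V^2+\mu\|d\|^2.\label{P}
\end{align}
Its cost is
\[
J=\kappa\sigma^2+\tr(WQ)+\mu\delta^2 .
\]
Minimizing $J$ is a semidefinite program whose size does not depend on $m$.

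\begin{theorem}[Exact risk of ISD and ESD filters]\label{t2}
Let the filter satisfy \eqref{S}.
\begin{enumerate}
\item[a.] Under Assumptions~\ref{a1}--\ref{a2}, every certificate has $V\succeq L$ and gives
\begin{equation}\label{rec}
\MSE^V_t\le\MSE^{V-L}_{t-1}+J,\qquad \frac1T\sum_{t=0}^{T-1}\MSE^L_t\le J+\frac{\MSE^V_0}{T}.
\end{equation}
\item[b.] If the problem is nondegenerate, then $\mathcal R=\inf J$, the infimum being over all certificates. Indeed, for every $m\ge3k$ and $\epsilon>0$, some admissible model has $\|\theta_{t|t}-\theta^\star_t\|_L^2\ge\inf J-\epsilon$ surely, for all $t$.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the earlier bounds]
If $V-L\preceq\tau V$ with $0\le\tau<1$, then \eqref{rec} yields $\MSE^V_t\le\tau^t\MSE^V_0+J(1-\tau^t)/(1-\tau)$ at every date. By the S-lemma, the pointwise estimates behind Theorem 2 of DLOD form one particular certificate. In their notation, it has $V=P$, $W=aP$, $L=(1-ac)P$ and cost $b+ad$.
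\end{remark}

\subsection{Minimax optimality of implicit updates}

We now let the updating rule vary.

\begin{definition}[Stable recursive filter]\label{d2}
For each $m$ and each postulated density, a recursive filter specifies an initial value and measurable maps $F_t$, which generate $\zeta_t=F_t(\zeta_{t-1},y_t)\in\R^{k'\times m}$. The first $k$ rows of $\zeta_t$ are the estimate $\theta_{t|t}$. The filter is \emph{stable} if the following hold with $k'$, $c_0\ge1$ and $\rho<1$ independent of $m$ and of the model:
\begin{enumerate}
\item[a.] two paths started at any date $j$ and fed with the same data satisfy $\|\zeta_t-\tilde\zeta_t\|\le c_0\rho^{t-j}\|\zeta_j-\tilde\zeta_j\|$;
\item[b.] the auxiliary rows, if any, have long-run average second moment at most $c_0$.
\end{enumerate}
\end{definition}

This class contains all ISD and ESD filters satisfying \eqref{S}. The maps $F_t$ may use the entire function $\ell(y_t\mid\cdot)$, at any computational cost. The auxiliary rows can hold quantities such as momentum.

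Let $\Psi$ be the matrix of the quadratic form $(e,b)\mapsto\|e\|_V^2+\lambda\varphi(Ze,b)$ on $\R^k\times\R^r$. Consider the following semidefinite program, in which no gain appears:
\begin{equation}\label{design}
\mathcal R_\star=\inf\left\{J:\ \eqref{P}\text{ holds},\ \ \lambda,\mu\ge0,\ \ N:=\begin{pmatrix}W&C\\C^\top&\kappa I\end{pmatrix}\succeq0,\ \ N\succeq\Psi\right\}.
\end{equation}

\begin{theorem}[Implicit filters are minimax]\label{t3}
Let \eqref{det} hold, let $L\succ0$, and let the problem be nondegenerate. Then $\mathcal R_\star<\infty$, and:
\begin{enumerate}
\item[a.] for every $\epsilon>0$, some constant-gain ISD filter satisfies \eqref{S} and has risk at most $\mathcal R_\star+\epsilon$;
\item[b.] every stable recursive filter has risk at least $\mathcal R_\star$.
\end{enumerate}
\end{theorem}

The gain in part (a) is constructed as follows. Take a nearly optimal, strictly feasible point of \eqref{design}. Collect $r$ independent solutions of $\Psi v=\psi Nv$ with $\psi<0$ as the columns of $\binom{B_1}{B_2}$. Set $K=-B_1B_2^{-1}$, after a small perturbation if $B_2$ is singular.

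For part (b), each observation hides the true state in a long list of equally plausible candidates. A stable recursion cannot remember enough of that list to exploit it later.

In a leading case the minimax risk has a simpler description. The superscript $+$ denotes the pseudoinverse.

\begin{corollary}[Riccati form]\label{c1}
In Theorem~\ref{t3}, let $\alpha>0$, $\beta=\infty$ and $\delta=0$. With $Y=\Phi X\Phi^\top+Q$,
\[
\mathcal R_\star=\max\Big\{\tr(LX):\ 0\preceq X\preceq Y,\ \ \alpha\tr(ZXZ^\top)\le\sigma\sqrt{\tr\big(Z(X-XY^+X)Z^\top\big)}\Big\}.
\]
\end{corollary}

For $r=1$ and observation variance $\sigma^2/\alpha^2$, Kalman's steady-state equation is $X-XY^{-1}X=(\alpha/\sigma)^2XZ^\top ZX$. Under misspecification, only its component along $Z$ remains as a constraint.

\subsection{Special case: Scalar signal and Kalman tuning}

\begin{theorem}[Comparison with all estimators]\label{t4}
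Let $r=1$, $\alpha,\sigma>0$, $\delta=0$ and $L=Z^\top Z$. Let $(\Phi,Z)$ be detectable, let $(\Phi,Q^{1/2})$ be controllable, and suppose $|\det\Phi|\ge1$. Let $\Omega\succ0$ solve
\[
\Omega=\Phi\big(\Omega^{-1}+\alpha^2\sigma^{-2}Z^\top Z\big)^{-1}\Phi^\top+Q,
\]
and put $h=\alpha^2\sigma^{-2}Z\Omega Z^\top$. The ISD filter with $H=\alpha\sigma^{-2}\Omega$ has
\[
\mathcal R\le\frac{\sigma^2}{\alpha^2}\,\frac{h+\log(1+h)}{1+h}.
\]
There is an admissible model with $m=1$ in which every sequence of estimators based on $y_1,\dots,y_t$ has long-run MSE at least $\sigma^2\alpha^{-2}h/(1+h)$. The ratio of the two bounds is less than two.
\end{theorem}

The determinant condition covers any combination of stochastic trends, seasonal components and undamped cycles. The factor depends neither on their number nor on $\beta$.

\section{Examples}\label{s5}

Both examples lie within the setting of DLOD. They have $Z=L=I_2$, $\alpha,\sigma>0$, $\beta=\infty$ and $\delta=0$. Appendix~\ref{Bex} contains the calculations.

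\textbf{Local linear trend.} Let $\Phi=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\eta=(\alpha^2\tr Q/\sigma^2)^{1/4}\in(0,1)$. For every learning-rate matrix to which it applies, the asymptotic Euclidean MSE bound of DLOD exceeds $\sigma^2/(25\alpha^2)$. In contrast, $\mathcal R_\star\le6\eta\sigma^2/\alpha^2$. The ratio diverges as the state noise vanishes.

\textbf{A constant beside a fluctuating parameter.} Let $\Phi=\diag(1,0)$ and $Q=\diag(0,q^2)$, with $0<q\le\sigma/\alpha$. Then $\mathcal R_\star=\sigma q/(2\alpha)$. In a linear Gaussian model, the Kalman filter learns the constant coordinate, so its long-run MSE is at most $q^2$. Gaussian models thus give the wrong order as $q\to0$.

\section{Conclusion}\label{s6}

Under curvature bounds and second-moment conditions, the best dimension-free guarantee on the long-run MSE of a score-driven filter can be computed exactly. Optimizing the gain of an implicit filter gives the best such guarantee available to any stable recursive filter. We have not determined the exact risk for $m<3k$, where Theorem~\ref{t2} remains an upper bound. Nor do we claim exact optimality against estimators that store and revisit past observations. Theorem~\ref{t4} limits their advantage in the case that it covers.

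\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Anderson, B. and J. Moore (1979). \emph{Optimal Filtering}. Prentice-Hall.

Bako, L., M. Nadri, V. Andrieu and Q. Zhang (2024). Proximal observers for secure state estimation. arXiv:2401.06098.

Bar-Yossef, Z., T. Jayram, R. Kumar and D. Sivakumar (2004). An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.} 68.

Casti, U. and S. Zampieri (2024). Stochastic models for online optimization. arXiv:2411.19056.

Creal, D., S. J. Koopman and A. Lucas (2013). Generalized autoregressive score models with applications. \emph{J. Appl. Econometrics} 28.

Cutler, J., D. Drusvyatskiy and Z. Harchaoui (2023). Stochastic optimization under distributional drift. \emph{J. Mach. Learn. Res.} 24.

Donker van Heel, S., R.-J. Lange, B. van Os and D. van Dijk (2025). Gradient-based filtering under misspecification: Stability and error bounds. arXiv:2502.05021, revised 2026.

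Harvey, A. (2013). \emph{Dynamic Models for Volatility and Heavy Tails}. Cambridge University Press.

Lange, R.-J., B. van Os and D. van Dijk (2025). Implicit score-driven filters for time-varying parameter models. arXiv:2512.02744.

Lessard, L., B. Recht and A. Packard (2016). Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26.

Livieri, G. and G. Palmari (2026). Proper-score observation-driven filters: Local precision and stationary tracking risk. arXiv:2608.02828.

Melkman, A. and C. Micchelli (1979). Optimal estimation of linear operators in Hilbert spaces from inaccurate data. \emph{SIAM J. Numer. Anal.} 16.

Michalowsky, S., C. Scherer and C. Ebenbauer (2019). Robust and structure exploiting optimization algorithms: An integral quadratic constraint approach. arXiv:1905.00279.

Nemirovski, A. and D. Yudin (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

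P\'olik, I. and T. Terlaky (2007). A survey of the S-lemma. \emph{SIAM Rev.} 49.

Safonov, M. and M. Athans (1978). Robustness and computational aspects of nonlinear stochastic estimators and regulators. \emph{IEEE Trans. Automat. Control} 23.

Taylor, A., J. Hendrickx and F. Glineur (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.} 161.

Van Scoy, B. and G. Bianchin (2026). Convex synthesis of first-order methods for time-varying smooth strongly convex optimization. arXiv:2604.09926.

Van Scoy, B. and L. Lessard (2021). The speed--robustness trade-off for first-order methods with additive gradient noise. arXiv:2109.05059.

Vandenberghe, L. and S. Boyd (1996). Semidefinite programming. \emph{SIAM Rev.} 38.

}

\appendix
\section{Proofs of main results}

\subsection{Preliminaries}

Inequality \eqref{sector} follows from the mean value theorem if $\beta=\infty$. Otherwise, its arguments $(a,b)$ satisfy $b-\alpha a=Ba$ for a matrix $0\preceq B\preceq(\beta-\alpha)I$, obtained by averaging the Hessian, and $\gamma B^2\preceq B$.

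Fix $\bar c\in(\alpha,\beta)$, so that $\varphi(a,\bar ca)>0$ for $a\ne0$. Since $Z$ is onto, the form $\varphi(Zx+Dg,-g)$ takes a positive value. Put $Q'=Q+(\delta^2/k)I$. We use four standard facts.

\emph{S-lemma} (P\'olik and Terlaky, 2007). Let $q_1,q_2$ be quadratic forms, with $q_1$ positive somewhere. If $q_2\ge0$ on $\{q_1\ge0\}$, then $q_2\ge\lambda q_1$ for some $\lambda\ge0$. By compactness, if $q_2>0$ on $\{q_1\ge0\}\setminus\{0\}$, then $q_2-\lambda q_1$ is positive definite for some $\lambda>0$. Also, $\{q_1\ge0\}$ is the closure of $\{q_1>0\}$: add a small multiple, of suitable sign, of a point where $q_1>0$.

\emph{Duality} (Vandenberghe and Boyd, 1996). A strictly feasible semidefinite minimization problem with finite value has the same value as its Lagrange dual, and the dual value is attained. Strictly feasible points approach the infimum.

\emph{Gram matrices.} If $u,v$ have the same size and $[u]=[v]$, then $u=vO$ for an orthogonal matrix $O$.

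\emph{Riccati equation} (Anderson and Moore, 1979). Let $(\Phi,Z)$ be detectable, $(\Phi,Q^{1/2})$ controllable and $c>0$. Then $\Omega=\Phi(\Omega^{-1}+cZ^\top Z)^{-1}\Phi^\top+Q$ has a unique positive definite solution. It is the limit of the Kalman prediction covariance for observation covariance $I/c$.

\subsection{Two lemmas}

Consider a list $(u_i,g_i)_{i=1}^n$ of pairs of $r\times m$ matrices, with a center $(u_0,g_0)$. Put
\[
a_i=u_0-u_i,\qquad w_i=g_i-g_0-\alpha a_i,\qquad v_i=a_i-\gamma w_i.
\]
Call the list \emph{separated} if $\ip{w_i-w_j}{v_i}>0$ for all distinct $i,j\ge1$. A one-point list is separated. So is a two-point list with $\varphi(u_2-u_1,g_1-g_2)>0$, centered at its midpoint, because both inner products equal half this number.

\begin{lemma}[Interpolation]\label{l1}
For each $m$ there is a log density $\ell^\circ$ satisfying Assumption~\ref{a1} with the following property. Every separated list has an associated observation $y$, depending measurably on the list and its center, such that $\nabla\ell^\circ(y\mid u_i)=g_i$ for $i=1,\dots,n$.
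\end{lemma}

\begin{proof}
For a separated list $\iota$, let
\[
f_0(v)=\max\{\ip{w_1}v,\dots,\ip{w_n}v,\ \|v\|^4-c\}.
\]
For large $c$, this convex function equals $\ip{w_i}{\cdot}$ near $v_i$. Let $f_1(a)=\min_v\{f_0(v)+\|a-v\|^2/(2\gamma)\}$, or $f_1=f_0$ if $\gamma=0$. This Moreau envelope is convex, and its gradient is $1/\gamma$-Lipschitz if $\gamma>0$. For $a$ near $a_i$, the minimizer is $a-\gamma w_i$, so $\nabla f_1(a)=w_i$. Convolution with a smooth symmetric probability kernel of small support gives a smooth $f_2$ with the same properties. Then
\[
f_\iota(u)=\tfrac\alpha2\|u_0-u\|^2+\ip{g_0}{u_0-u}+f_2(u_0-u)
\]
has Hessian between $\alpha I$ and $\beta I$, and $-\nabla f_\iota(u_i)=g_i$.

For every $p>0$ we have $f_0(v)\ge p\|v\|^2/2-\text{const}$. Hence $f_2(a)\ge f_1(a)\ge p\|a\|^2/(2+2\gamma p)-\text{const}$. Since $\alpha+p/(1+\gamma p)\to\beta>0$ as $p\to\infty$, the function $\exp(-f_\iota)$ is integrable. Choosing $c$ and the inverse kernel radius as the least suitable integers makes the construction measurable in $\iota$.

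Separated lists, with their centers, form a countable union of open subsets of Euclidean spaces. Let $\pi$ be a positive probability density on this set. For $y=(\iota,z)$ with $z\in\R^{r\times m}$, define the density
\[
\exp\ell^\circ(y\mid u)=\pi(\iota)\exp\{-f_\iota(u-z)\}\Big/\int\exp(-f_\iota).
\]
The observation associated with $\iota$ is $(\iota,0)$.
\end{proof}

\begin{lemma}[Short summaries of long lists]\label{l2}
Let $U^1,\dots,U^n$ be i.i.d., let $\nu$ be uniform on $\{1,\dots,n\}$, and let $\Xi$ be a further variable, all independent. Let $M$ be a function of $(\Xi,U^1,\dots,U^n)$ taking at most $\exp(B)$ values. Then the law of $((\Xi,M),U^\nu)$ is within total variation $\sqrt{B/(2n)}$ of the product of its two marginals.
\end{lemma}

\begin{proof}
By independence, mutual information satisfies
\[
\sum_i\mathrm I(U^i;\Xi,M)\le\mathrm I(U^1,\dots,U^n;\Xi,M)=\mathrm I(U^1,\dots,U^n;M\mid\Xi)\le B.
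\]
Apply Pinsker's inequality for each $i$, average over $i$, and use concavity of the square root.
\end{proof}

\subsection{Proof of Theorem~\ref{t1}}

\textbf{Sufficiency in (a).} The S-lemma gives $\lambda>0$ with
\begin{equation}\label{Sl}
\|x+Kg\|_V^2+\lambda\varphi(Zx+Dg,-g)<\|x\|_W^2\qquad\text{for }(x,g)\ne0.
\end{equation}
Summing over columns extends this to matrices. Apply it to the differences of the predictions and scores in two solutions of \eqref{upd}. By \eqref{sector},
\begin{equation}\label{lip}
\|\theta_{t|t}-\tilde\theta_{t|t}\|_V\le\|\theta_{t|t-1}-\tilde\theta_{t|t-1}\|_W .
\end{equation}
With $\Phi^\top W\Phi\prec V$, this gives uniqueness and stability. For ISD, it also shows that the continuous map $\theta\mapsto\theta-K\nabla\ell(y\mid Z\theta)$ is injective with closed range. The range is open by invariance of domain. Hence the map is onto and the update exists.

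\textbf{Converse in (a), and part (b).} Suppose that $K$ has rank $r$ and that \eqref{lip} holds for $\ell^\circ$ with $m=1$, for some $V\succ0$ and $W\succeq0$ with $\Phi^\top W\Phi\prec V$. If $\varphi(Zx+Dg,-g)>0$, Lemma~\ref{l1} gives an observation with score $0$ at $0$ and score $g$ at $Zx+Dg$. The predictions $0$ and $x$ are then updated to $0$ and $x+Kg$. Taking closures,
\begin{equation}\label{weak}
\|x+Kg\|_V\le\|x\|_W\qquad\text{whenever }\varphi(Zx+Dg,-g)\ge0.
\end{equation}
Here $x=0$ forces $g=0$. Thus \eqref{S} holds with $W+\epsilon I$ in place of $W$, for small $\epsilon>0$.

For the converse in (a), stability at $t=1$ gives \eqref{lip} with $W=\tau\Phi^{-\top}V\Phi^{-1}$. For (b), DLOD (Appendices A.3--A.4) prove \eqref{lip} with $V=P=H^{-1}$ and $W=aP$, where their hypothesis is $a\|P^{1/2}\Phi P^{-1/2}\|^2<1$.

\textbf{Part (c).} Let $K=HZ^\top$ with $H\succ0$, and put $P=H^{-1}$ and $e=x+Kg$. If $\varphi(Ze,-g)\ge0$, then
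\begin{equation}\label{mono}
\|x\|_P\|e\|_P\ge\ip{Px}e=\|e\|_P^2-\ip g{Ze}\ge\|e\|_P^2+\alpha\|Ze\|^2 .
\end{equation}
In the detectable case with $\alpha>0$, let $H$ solve $H=\Phi V^{-1}\Phi^\top+I$ with $V=P+\alpha Z^\top Z$. Then $\Phi^\top P\Phi\prec V$ by Schur complements, and \eqref{mono} gives \eqref{weak} with $W=P$. If $\varrho(\Phi)<1$, take $P$ to be a large multiple of a matrix $P_0\succ0$ with $\Phi^\top P_0\Phi\prec P_0$. Then \eqref{mono} gives \eqref{weak} with $V=P$ and $W=(1+\epsilon)P$, where $\epsilon$ is as small as desired. In both cases \eqref{S} follows as above.

Conversely, \eqref{S} with $g=0$ gives $\|\Phi e\|_V<\|e\|_V$ whenever $e\ne0$ and $\varphi(Z\Phi e,0)\ge0$. This covers every $\Phi$-invariant subspace of $\ker Z$, which proves detectability. If $\alpha\le0$, then $\varphi(a,0)=-\alpha(1+\gamma\alpha)\|a\|^2\ge0$ for all $a$, so $\varrho(\Phi)<1$. \qed

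\subsection{Proof of Theorem~\ref{t2}}\label{A4}

\textbf{Existence and positivity of certificates.} Scale $(V,W,\lambda)$ in \eqref{Sl} until $V-\Phi^\top W\Phi\succ L$. With $C=0$ and large $\kappa,\mu$, both \eqref{U} and \eqref{P} are then strict for nonzero arguments.

The matrix $I+\bar cD$ is invertible, since a null vector $g$ would violate \eqref{S} at $x=0$. Put $G=-\bar c(I+\bar cD)^{-1}Z$ and $A=I+KG$. The choice $g=Gx$ satisfies $-g=\bar c(Zx+Dg)$, so \eqref{S} implies $\varrho(A\Phi)<1$. For any certificate, the same choice with $s=0$ gives $W\succeq A^\top VA$. By \eqref{P}, $V\succeq L+(A\Phi)^\top V(A\Phi)$. Iterating gives $V\succeq L$, and hence $W\succeq0$.

\textbf{Upper bound.} Let $e_t=\theta_{t|t}-\theta^\star_t$ and $x_t=\theta_{t|t-1}-\theta^\star_t$. Then $x_t=\Phi e_{t-1}-d_t-\xi_t$ and $e_t=x_t+Kg_t$. By \eqref{sector} and \eqref{U},
\[
\|e_t\|_V^2\le\|x_t\|_W^2+2\ip{x_t}{Cs_t}+\kappa\|s_t\|^2 .
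\]
Using the strict certificate, induction shows that all errors are square integrable. For any certificate, the cross term has mean zero by Assumption~\ref{a2}(b). Assumption~\ref{a2}(a) and \eqref{P} give
\[
\E\|x_t\|_W^2\le\E\|\Phi e_{t-1}-d_t\|_W^2+\tr(WQ)\le\MSE^{V-L}_{t-1}+\mu\delta^2+\tr(WQ).
\]
This proves the first inequality in \eqref{rec}. Summation proves the second.

\textbf{The dual program.} Write the multipliers of \eqref{U} and \eqref{P} as Gram matrices of the stacked matrices $(x,s,g)$ and $(e,d)$. Any $m\ge3k$ columns suffice. The Lagrangian is
\begin{multline*}
\|e\|_L^2+\tr\{V([x+Kg]-[e])\}+\tr\{W([\Phi e-d]+Q-[x])\}-2\ip x{Cs}\\
+\kappa(\sigma^2-\|s\|^2)+\mu(\delta^2-\|d\|^2)+\lambda\varphi(Zx+Dg,s-g).
\end{multline*}
Hence $\inf J$ is the maximum of $\|e\|_L^2$ subject to
\begin{equation}\label{dual1}
\begin{gathered}
{}[e]=[x+Kg],\qquad[x]=[\Phi e-d]+Q,\qquad xs^\top=0,\\
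\|s\|\le\sigma,\qquad\|d\|\le\delta,\qquad\varphi(Zx+Dg,s-g)\ge0 .
\end{gathered}
\end{equation}

Some feasible point has $\varphi>0$. To see this, let $[x]=X$ solve $X=\Phi AX(\Phi A)^\top+Q'$. Take $s=0$, $g=Gx$ and $e=Ax$, and take $d$ with $[d]=(\delta^2/k)I$ and $ed^\top=0$. Then $\varphi>0$ unless $Zx=0$. But $Zx=0$ would give $Ax=x$ and $X=\Phi X\Phi^\top+Q'$. Then $Z\Phi^jQ'=0$ for all $j$, contradicting nondegeneracy.

Mixing Gram matrices, we obtain a feasible point with $\varphi>0$ and $\|e\|_L^2\ge\inf J-\epsilon$. Fix such a point.

\textbf{A model attaining this value.} Choose $\xi$ with $[\xi]=Q$ and $\xi(\Phi e-d)^\top=0$. Let $\Gamma$ be the orthogonal matrix that fixes the row space of $x$ and negates its orthogonal complement. Then $x\Gamma=x$ and $s\Gamma=-s$. Postulate $\ell^\circ$, and choose $\theta^\star_0$ so that $e_0=e$.

Suppose $e_{t-1}=eO$ with $O$ orthogonal. Set $d_t=dO$ and $\xi_t=\pm\xi O$, using a fair coin. By \eqref{dual1}, $[x_t]=[x]$, so $x_t=xO'$ for an orthogonal $O'$. With a second fair coin, let $O''$ be $O'$ or $\Gamma O'$. In either case $x_t=xO''$. Lemma~\ref{l1} supplies $y_t$ with
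\[
\nabla\ell^\circ(y_t\mid Z\theta^\star_t)=sO'',\qquad
\nabla\ell^\circ\big(y_t\mid Z\theta^\star_t+(Zx+Dg)O''\big)=gO''.
\]
Thus $g_t=gO''$ solves \eqref{upd}, and uniqueness gives $e_t=(x+Kg)O''$. So $[e_t]=[e]$ and the induction continues.

The two coins give $\xi_t$ and $s_t$ conditional mean zero. Hence Assumption~\ref{a2} holds for the filtration that the coins generate. Finally, $\|e_t\|_L^2=\|e\|_L^2$ for every $t$. \qed

\subsection{Proof of Theorem~\ref{t3}(a)}

By Theorem~\ref{t1}(c) and Appendix~\ref{A4}, some ISD filter has a strict certificate with $C=0$. It has $N\succ0$, and setting $g=0$ in \eqref{U} gives $N\succ\Psi$. So \eqref{design} is strictly feasible and $0\le\mathcal R_\star<\infty$. Fix a strictly feasible point with $J\le\mathcal R_\star+\epsilon$. It has $\lambda>0$, and $V\succ0$ by \eqref{P}.

For $\eta>0$, consider the $r$-dimensional subspace given by $e=-\eta Z^\top w$ and $b=w+\alpha Ze$, with $w\in\R^r$. On it,
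\[
\|(e,b)\|_\Psi^2\le\eta^2\|Z^\top w\|_V^2-\lambda\eta\|Z^\top w\|^2,
\]
which is negative definite for small $\eta$. Thus $\Psi$ has at least $r$ negative eigenvalues.

Choose coordinates in which $\|v\|_N^2=\sum v_i^2$ and $\|v\|_\Psi^2=\sum\psi_iv_i^2$, with $\psi_1,\dots,\psi_r<0$. All $\psi_i$ are below one. If $\mathcal N$ is spanned by the first $r$ coordinate vectors, then
\begin{equation}\label{dist}
\|v\|_\Psi^2<\min_{w\in\mathcal N}\|v+w\|_N^2\qquad(v\ne0),
\end{equation}
because the right side equals $\sum_{i>r}v_i^2$. This strict inequality between quadratic forms survives small perturbations of $\mathcal N$. We may therefore assume that $\mathcal N=\{(-Kg,g):g\in\R^r\}$ for some $K$.

Given $(x,s,g)$, put $e=x+Kg$ and $b=s-g$. Then $(x,s)-(e,b)\in\mathcal N$, and $Ze=Zx+Dg$ for the implicit choice $D=ZK$. Hence \eqref{dist} gives $\|(e,b)\|_\Psi^2\le\|(x,s)\|_N^2$, which is \eqref{U}. The inequality is strict for $(x,s,g)\ne0$: this follows from \eqref{dist} if $(e,b)\ne0$, and from $s=g\ne0$ otherwise. Setting $s=0$ here and $d=0$ in \eqref{P} gives \eqref{S}. Theorem~\ref{t2}(a) now bounds the risk by $J$. \qed

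\subsection{Proof of Theorem~\ref{t3}(b)}

\textbf{The dual program.} Write the multipliers of $N\succeq\Psi$, $N\succeq0$ and \eqref{P} as Gram matrices of $(e,b)$, $(e',b')$ and $(\hat e,d)$. The coefficient of $V$ in the Lagrangian forces $[\hat e]=[e]$, so after a rotation $\hat e=e$. The coefficients of $W,C,\kappa,\mu,\lambda$ then show that $\mathcal R_\star$ is the maximum of $\|e\|_L^2$ subject to
\begin{equation}\label{dual2}
\begin{gathered}
{}[e]+[e']=[\Phi e-d]+Q,\qquad eb^\top+e'b'^\top=0,\\
\|b\|^2+\|b'\|^2=\sigma^2,\qquad\|d\|\le\delta,\qquad\varphi(Ze,b)\ge0 .
\end{gathered}
\end{equation}

Again some feasible point has $\varphi>0$. Choose $j$ with $Z\Phi^jQ'\ne0$, and let
\[
[e]=X=\eta\sum_{i=0}^j2^{-i}\Phi^iQ'(\Phi^i)^\top,\qquad b=\bar cZe,\qquad[d]=(\delta^2/k)I,\qquad ed^\top=0.
\]
Then $Ze\ne0$, and $\Phi X\Phi^\top+Q'\succeq2X$ if $0<\eta\le1/2$. For small $\eta$, the Gram matrix of $(e,b)$ is at most
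\[
2\diag(X,[b])\preceq\diag(\Phi X\Phi^\top+Q',\ \sigma^2I/r).
\]
Subtract that Gram matrix from the right side and factor the difference to obtain $(e',b')$.

By mixing, it suffices to fix a feasible point with $\varphi(Ze,b)>0$ and prove that every stable recursive filter has risk at least $v=\|e\|_L^2$.

\textbf{The state process.} A \emph{copy} of a matrix $u$ will mean a random matrix with $m$ independent $\mathrm N(0,[u]/m)$ columns. In this proof, $e_t$ denotes the error of an auxiliary center $\bar\theta_t$, which is defined independently of the filter.

Let $e_0$ be a copy of $e$, and put $\bar\theta_0=0$ and $\theta^\star_0=-e_0$. At date $t$, perform the following steps, each with fresh randomness.
\begin{enumerate}
\item Draw $d_t$ given $e_{t-1}$ so that $(e_{t-1},d_t)$ is a copy of $(e,d)$.
\item Draw independent centered Gaussian matrices $\xi_t$ and $s_t$, with independent columns of covariance $Q/m$ and $([b]+[b'])/m$. Put $x_t=\Phi e_{t-1}-d_t-\xi_t$.
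\item By \eqref{dual2}, $(x_t,s_t)$ is distributed as the sum of independent copies $U_t=(e_t,b_t)$ of $(e,b)$ and $U'_t=(e'_t,b'_t)$ of $(e',b')$. Draw these two summands from their conditional law given that their sum is $(x_t,s_t)$.
\item Put $\bar\theta_t=\Phi\bar\theta_{t-1}-e'_t$ and $\theta^\star_t=\bar\theta_t-e_t$.
\end{enumerate}
Then $\theta^\star_t=\Phi\theta^\star_{t-1}+d_t+\xi_t$. Moreover, $\bar\theta_t$ is independent of $e_t$. Indeed, if this holds at $t-1$, then $\bar\theta_{t-1}$, $U_t$ and $U'_t$ are mutually independent.

\textbf{The observations.} Insert $U_t$ at a uniformly random position among $m^2-1$ further independent copies of $(e,b)$. Call the results $U^i_t=(e^i_t,b^i_t)$. Form the list
\[
(u_i,g_i)=(Z\bar\theta_t-Ze^i_t,\ b'_t+b^i_t),\qquad\text{with center }(Z\bar\theta_t,b'_t).
\]
It contains the true pair $(Z\theta^\star_t,s_t)$.

In the notation of Lemma~\ref{l1}, $\ip{w_i}{v_i}$ has mean $\varphi(Ze,b)>0$, while $\ip{w_j}{v_i}$ has mean zero for $j\ne i$. Each is an average of $m$ i.i.d.\ subexponential variables whose law does not depend on $m$ or $t$. By Bernstein's inequality and a union bound, the list fails to be separated with probability at most $2m^4\exp(-cm)$, for some $c>0$.

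Postulate $\ell^\circ$. Let $y^\circ_t$ be the observation associated with the list if it is separated, and a fixed observation otherwise. The actual observation $y_t$ equals $y^\circ_t$ when the list is separated. Otherwise, it is the observation associated with the one-point list $(Z\theta^\star_t,s_t)$. The score at the target is always $s_t$. So Assumption~\ref{a2} holds, with $\mathcal G_t$ generated by $d_{t+1}$ and all draws up to date $t$.

\textbf{Approximation by a finite summary.} Take a stable recursive filter, which we may assume has finite risk. Let $\bar\zeta_t$ be $\bar\theta_t$ padded with zero rows, and put $\Delta_t=\zeta_t-\bar\zeta_t$. Since $L\succ0$, finite risk and Definition~\ref{d2}(b) give a constant $c_1$, independent of $m$, with
\begin{equation}\label{tight}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\|\Delta_t\|^2\le c_1 .
\end{equation}
Fix an integer $p\ge1$ and $0<\epsilon<\min\{1,v\}$. Take an $\epsilon$-net of the ball of radius $(1+c_0)p+c_0/(1-\rho)$ in $\R^{k'\times m}$. It can be chosen with at most $\exp(c_2m)$ points, where $c_2$ does not depend on $m$. Let $\Pi$ map each matrix to a nearest net point. For a fixed $t\ge p$, define
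\[
M_{t-p}=0,\qquad M_j=\Pi\big(F_j(\bar\zeta_{j-1}+M_{j-1},y^\circ_j)-\bar\zeta_j\big),\qquad t-p<j\le t.
\]

Let $\mathcal A_t$ be the event that these $p$ lists are separated and that $\|\Delta_j\|\le p$ for $t-p\le j\le t$. Work on $\mathcal A_t$, and suppose that the rounding errors before date $j$ are at most $\epsilon$. Apply Definition~\ref{d2}(a) to the initial discrepancy and to each rounding error. This shows that the argument of $\Pi$ at date $j$ is within
\[
c_0p\rho^{\,j-t+p}+c_0\epsilon\rho/(1-\rho)
\]
of $\Delta_j$. The argument therefore lies in the ball, and the next rounding error is also at most $\epsilon$. By induction,
\begin{equation}\label{round}
\|M_t-\Delta_t\|\le\epsilon':=c_0p\rho^p+c_0\epsilon/(1-\rho)\qquad\text{on }\mathcal A_t.
\end{equation}

\textbf{The summary is nearly independent of $e_t$.} Put $Y_j=(\bar\theta_j,M_j)$. Let $\pi_j$ be the total variation distance from the law of $(Y_j,e_j)$ to the set of product laws whose second factor is the law of $e_0$. Then $\pi_{t-p}=0$.

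The pair $(Y_j,e_j)$ is obtained from $(Y_{j-1},e_{j-1})$ by a Markov kernel. Suppose that the input has such a product law. Then $\Xi=(Y_{j-1},U'_j)$, the i.i.d.\ variables $U^i_j$, and the position of the true pair are independent. Further, $\bar\theta_j$ is a function of $\Xi$, and $M_j$ is a function of $\Xi$ and the $U^i_j$. Lemma~\ref{l2}, with $n=m^2$, puts the output within $\sqrt{c_2/(2m)}$ of a product law of the same kind. Markov kernels do not increase total variation, so in general $\pi_j\le\pi_{j-1}+\sqrt{c_2/(2m)}$. Thus
\[
\pi_t\le p\sqrt{c_2/(2m)}.
\]

\textbf{Conclusion.} Let $\hat M_t$ and $\hat\Delta_t$ denote the first $k$ rows of $M_t$ and $\Delta_t$. The norm of $\hat M_t$ is bounded independently of $m$. Under a product law, $\ip{L\hat M_t}{e_t}$ therefore has mean zero and variance $O(1/m)$. Also, $\|e_t\|_L^2$ has mean $v$ and variance $O(1/m)$. Consequently, under the actual law,
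\[
\Pr\big(\|\hat M_t+e_t\|_L^2\ge v-\epsilon\big)\to1\qquad\text{as }m\to\infty,\text{ uniformly in }t\ge p.
\]
The filtering error is $\hat\Delta_t+e_t$. By \eqref{tight} and Markov's inequality, the long-run average of $\Pr(\mathcal A_t^c)$ is at most $(p+1)c_1/p^2+2pm^4\exp(-cm)$. Using \eqref{round} and letting $m\to\infty$, we obtain
\[
\mathcal R\ge\Big(\sqrt{v-\epsilon}-\|L\|^{1/2}\epsilon'\Big)_+^2\Big(1-\frac{(p+1)c_1}{p^2}\Big).
\]
Letting $p\to\infty$ and then $\epsilon\to0$ gives $\mathcal R\ge v$. \qed

\subsection{Proof of Theorem~\ref{t4}}

Replacing $Z$ by $\alpha Z/\sigma$ and $\ell(y\mid u)$ by $\alpha\sigma^{-2}\ell(y\mid\sigma u/\alpha)$ leaves the filter unchanged and reduces the upper bound to $\alpha=\sigma=1$. Put $P=\Omega^{-1}$ and $V=P+Z^\top Z$. The update exists uniquely, as it maximizes a strongly concave function.

Define $x_t,e_t$ as in Appendix~\ref{A4}, and let $b_t=s_t-g_t$. Then
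\begin{equation}\label{kal}
Pe_t+Z^\top b_t=Px_t+Z^\top s_t,\qquad\ip{b_t}{Ze_t}\ge\|Ze_t\|^2 .
\end{equation}
Pairing with $e_t$ and using Cauchy--Schwarz gives $\|e_t\|_V\le\|Px_t+Z^\top s_t\|_{V^{-1}}$. In particular, the errors are square integrable. Now $PV^{-1}P=P-Z^\top Z/(1+h)$ and $ZV^{-1}Z^\top=h/(1+h)$. The Riccati equation gives $\Phi^\top P\Phi\preceq V$. Hence
\[
\E\|e_t\|_V^2\le\E\|e_{t-1}\|_V^2+\tr(PQ)+\frac{h-\E\|Zx_t\|^2}{1+h}.
\]
So the long-run average of $\E\|Zx_t\|^2$ is at most $h+(1+h)\tr(PQ)$.

Multiplying \eqref{kal} by $Z\Omega$ gives $Ze_t+hb_t=Zx_t+hs_t$, whence $(1+h)\|Ze_t\|\le\|Zx_t+hs_t\|$. Therefore
\[
\mathcal R\le\frac{h+(1+h)\tr(PQ)+h^2}{(1+h)^2}=\frac{h+\tr(PQ)}{1+h}.
\]
The eigenvalues of $P\Phi V^{-1}\Phi^\top$ are positive, and $1-z\le-\log z$ for $z>0$. Thus
\[
\tr(PQ)=\tr(I-P\Phi V^{-1}\Phi^\top)\le\log(1+h)-2\log|\det\Phi|\le\log(1+h).
\]

For the lower bound, return to the original scale. Take Gaussian states with $m=1$ and $y_t=Z\theta^\star_t+\varepsilon_t$, where the $\varepsilon_t$ are independent $\mathrm N(0,\sigma^2/\alpha^2)$. Postulate $\mathrm N(u,1/\alpha)$. This model is admissible. The Kalman filter minimizes the MSE at every date, and its signal MSE converges to $\sigma^2\alpha^{-2}h/(1+h)$. \qed

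\section{Further theoretical results}

\subsection{Proof of Corollary~\ref{c1}}

In \eqref{dual2}, place $(e,b)$ and $(e',b')$ on disjoint sets of columns. Put $X=[e]$, $x=e+e'$ and $s=b+b'$. Then $[x]=Y\succeq X$, $ex^\top=X$, $xs^\top=0$ and $\|s\|=\sigma$. The residual $\tilde e=e-XY^+x$ satisfies $\tilde ex^\top=0$ and $[\tilde e]=X-XY^+X$. Hence
\[
\alpha\|Ze\|^2\le\ip{Ze}b=\ip{Z\tilde e}s\le\sigma\|Z\tilde e\|,
\]
which is the stated constraint.

Conversely, given a feasible $X$, take $e,e'$ on disjoint columns with Gram matrices $X$ and $Y-X$. If $Z\tilde e\ne0$, split $s=\sigma Z\tilde e/\|Z\tilde e\|$ along those columns into $b$ and $b'$. If $Z\tilde e=0$, then $Ze=0$, and we take $b=0$ and put $b'$, of norm $\sigma$, on a new column. In both cases \eqref{dual2} holds. \qed

\subsection{Details for Section~\ref{s5}}\label{Bex}

\textbf{Local linear trend.} Let $p_1\le p_2$ be the eigenvalues of $P=H^{-1}$, and put $\chi=\sqrt{p_2/p_1}$ and $\phi=\|P^{1/2}\Phi P^{-1/2}\|$. As $\beta=\infty$, only the ISD bound of DLOD can apply. It requires $\phi<1+\alpha/p_2$.

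We have $n\le\|\Phi^n\|\le\chi\phi^n$. Taking $n=\lceil\exp(1)\chi\rceil<4\chi$ gives $\log\phi>1/(4\chi)$. Hence $p_1\le p_2/\chi<4\alpha$. The score-noise term of their Euclidean bound is therefore at least
\[
\Big(\frac{p_2}{p_2+\alpha}\Big)^2\frac{\sigma^2}{p_1^2}\ge\frac{\sigma^2}{(p_1+\alpha)^2}>\frac{\sigma^2}{25\alpha^2}.
\]

For the upper bound on $\mathcal R_\star$, take
\[
H=\frac1\alpha\begin{pmatrix}2\eta&\eta^2\\\eta^2&\eta^3\end{pmatrix},\qquad
P=H^{-1}=\alpha\begin{pmatrix}\eta^{-1}&-\eta^{-2}\\-\eta^{-2}&2\eta^{-3}\end{pmatrix}.
\]
Then
\[
P+\alpha I-\Phi^\top P\Phi=\alpha\begin{pmatrix}1&-\eta^{-1}\\-\eta^{-1}&1+2\eta^{-2}-\eta^{-1}\end{pmatrix}\succ0 .
\]
Also $\|e\|_{P+2\alpha I}^2+2\varphi(e,b)\le\|e+Hb\|_P^2$. So $(V,W,C,\kappa,\lambda)=\alpha^{-1}(P+2\alpha I,P,I,\|H\|,2)$ is feasible in \eqref{design} for large $\mu$. Since $\|H\|\le3\eta/\alpha$ and $\|P\|\le3\alpha/\eta^3$, its cost is at most $6\eta\sigma^2/\alpha^2$.

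\textbf{A constant beside a fluctuating parameter.} In Corollary~\ref{c1}, $Y=\diag(X_{11},q^2)$, so $X\preceq Y$ forces $X_{12}=0$. The remaining constraint is
\[
\alpha(X_{11}+X_{22})\le\sigma\sqrt{X_{22}-X_{22}^2/q^2}.
\]
The right side is at most $\sigma q/2$. Both sides equal this value when $X_{22}=q^2/2$ and $X_{11}=\sigma q/(2\alpha)-q^2/2\ge0$. Hence $\mathcal R_\star=\sigma q/(2\alpha)$.

\end{document}
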